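\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\Fix}{Fix}

\begin{document}

\title{A short proof of quantitative asymptotic regularity\\ for the composition of two mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\rule[8 true pt]{\linewidth}{.5 true pt}
\noindent{\footnotesize {\em Abstract:} Kohlenbach, L\'opez-Acedo and Nicolae obtained an exponential rate of asymptotic regularity for the composition of two mappings with property $(P_2)$ in a CAT$(0)$ space. We derive their theorem from one metric inequality and Pascal's rule for binomial coefficients. The same argument gives a quadratic rate, whose order is optimal.}

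\noindent\rule{\linewidth}{.5 true pt}

\section{Introduction}

This paper returns to the main theorem of Kohlenbach, L\'opez-Acedo and Nicolae \cite{KohLopNic17}, which concerns the alternating iteration of two firmly nonexpansive mappings that need not have a common fixed point. Such an iteration arises when one minimizes
\[
f(x)+g(y)+\frac{1}{2\lambda}d(x,y)^2,
\]
for $\lambda>0$ and proper convex lower semi-continuous $f$ and $g$, by applying the two resolvents in turn. This method was studied by Bauschke, Combettes and Reich \cite{BauComRei05} in Hilbert spaces and by Banert \cite{Ban14} in complete CAT$(0)$ spaces.

Let $T_1,T_2$ be self-mappings of a CAT$(0)$ space with property $(P_2)$, a metric consequence of firm nonexpansivity, and let $u$ be a fixed point of $S:=T_2\circ T_1$. Ariza-Ruiz, L\'opez-Acedo and Nicolae \cite[Theorem 3.3]{AriLopNic15} showed that the sequences $x_n:=S^nx_0$ and $y_n:=T_1x_n$ are asymptotically regular, meaning that the distances between consecutive terms tend to $0$. The quantitative form \cite[Theorem 3.1]{KohLopNic17} says that if $b,\varepsilon>0$ and $2d(x_0,u)\le b$, then $d(y_n,y_{n+1})\le d(x_n,x_{n+1})\le\varepsilon$ whenever
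\begin{equation}\label{old-rate}
n\ge\Phi(\varepsilon,b):=k\left\lceil\frac{2b(1+2^k)}{\varepsilon}\right\rceil+1,
\qquad k:=\left\lceil\frac{2b}{\varepsilon}\right\rceil.
\end{equation}
Sipo\c{s} \cite{Sip18} later transferred this rate to convex combinations of two mappings. Better estimates are known for two resolvents \cite[Corollary 3.3]{AriLopNic15} and for two projections \cite{LytPet21}. For general mappings with property $(P_2)$, we know of no other proof of the quantitative theorem and of no better rate.

Here we give a shorter proof, which yields the stronger estimate
\[
d(x_n,x_{n+1})\le\frac{b}{\sqrt{2n+1}}.
\]
It has two steps. The first shows that
\begin{equation}\label{key}
2d(Sx,Sy)\le d(x,Sy)+d(Sx,y)\quad\text{for all }x,y.
\end{equation}
This step condenses a computation from \cite{AriLopNic15,KohLopNic17}, and the corresponding inequality along $(y_n)$ is an intermediate line in \cite{KohLopNic17}. That proof goes on to weaken it by the triangle inequality, to establish a lower bound for $d(y_n,y_{n+k})$ whose error term has the coefficient $k2^k$, and to find an index where this error is small by the metastability of bounded monotone sequences \cite[Proposition 2.27]{Koh08}. Our second step replaces all three arguments. Left as it is, \eqref{key} bounds the distances $d(x_i,x_j)$ by the recursion of Pascal's triangle, and the estimate can be read off. No auxiliary parameter or index has to be chosen, and the monotonicity of $d(x_n,x_{n+1})$ is not used.

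Section 2 recalls the definitions and earlier work on this recursion. Section 3 contains the proof, followed by the version with errors. The only geometric fact taken from the literature is the four-point inequality \eqref{four-point}.

\section{Preliminaries}

Throughout, $\N=\{0,1,2,\dots\}$ and empty sums equal $0$.

\subsection{CAT(0) spaces}

A geodesic metric space $(X,d)$ is {\it CAT$(0)$} if its geodesic triangles are at least as thin as their Euclidean comparison triangles; see \cite{BriHae99}. Any points $z,w,p,q$ of such a space satisfy Reshetnyak's inequality (see \cite[Theorem 1.3.3]{Bac14})
\begin{equation}\label{four-point}
d(z,q)^2-d(z,p)^2-d(w,q)^2+d(w,p)^2\le 2d(p,q)d(z,w).
\end{equation}
This is the form of the CAT$(0)$ condition used in \cite{KohLopNic17}. In the language of Berg and Nikolaev \cite{BerNik08} it is the Cauchy--Schwarz inequality. As in \cite{AhmAmi10}, we read it as saying that $z\mapsto d(z,q)^2-d(z,p)^2$ is Lipschitz with constant $2d(p,q)$.

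\subsection{Firmly nonexpansive mappings}

In a CAT$(0)$ space, firm nonexpansivity implies the following condition \cite{AriLopNic15}, and in a Hilbert space the two are equivalent. We work only with this condition.

\begin{definition}
A self-mapping $T$ of a metric space $(X,d)$ has property $(P_2)$ if, whenever $x,y\in X$,
\[
2d(Tx,Ty)^2\le d(x,Ty)^2-d(x,Tx)^2-d(y,Ty)^2+d(y,Tx)^2.
\]
\end{definition}

If $X$ is CAT$(0)$, then \eqref{four-point} bounds the right-hand side by $2d(Tx,Ty)d(x,y)$. So $T$ is {\it nonexpansive}: $d(Tx,Ty)\le d(x,y)$.

\subsection{Recursive bounds for distances}

Nothing in this subsection is needed for the proofs; it records where the method comes from. Mappings satisfying \eqref{key} are among the {\it Chatterjea mappings} studied in Banach spaces by Suzuki. He proved \cite[Lemma 11]{Suz14} that a bounded nonnegative array with $A(n,n)=0$ and
\[
2A(i+1,j+1)\le A(i,j+1)+A(i+1,j)
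\]
satisfies $A(n,n+1)\to0$. Kohsaka \cite[Lemma 4.6]{Kohs18} deduced from this the asymptotic regularity of metrically nonspreading mappings with a fixed point. The idea of obtaining a rate by recursively bounding all the distances $d(x_i,x_j)$ was used for Krasnosel'ski\u{\i}--Mann iterations by Baillon and Bruck \cite{BaiBru96} and by Cominetti, Soto and Vaisman \cite{ComSotVai14}. Finally, the binomial sum in \eqref{pascal} below is the classical count of simple random walks that avoid a barrier \cite[Chapter III]{Fel68}. Our contribution is to apply this recursion to the composition $T_2\circ T_1$.

\section{Rate of asymptotic regularity}

Given $T_1,T_2:X\to X$ and $x_0\in X$, consider first the exact iteration
\begin{equation}\label{exact}
y_n:=T_1x_n,\qquad x_{n+1}:=T_2y_n\qquad(n\in\N).
\end{equation}

\begin{theorem}\label{main}
Let $T_1,T_2$ be self-mappings of a CAT$(0)$ space $(X,d)$ with property $(P_2)$, and put $S:=T_2\circ T_1$. Assume that $u\in\Fix(S)$, $b>0$ and $2d(x_0,u)\le b$. Then the sequences \eqref{exact} satisfy
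\begin{equation}\label{estimate}
d(y_n,y_{n+1})\le d(x_n,x_{n+1})\le\frac{b}{\sqrt{2n+1}}\qquad(n\in\N).
\end{equation}
In particular,
\[
\forall\varepsilon>0\ \forall n\ge\Theta(\varepsilon,b)\ \bigl(d(y_n,y_{n+1})\le d(x_n,x_{n+1})\le\varepsilon\bigr),
\]
where
\[
\Theta(\varepsilon,b):=\left\lceil\frac{b^2}{2\varepsilon^2}\right\rceil\le\Phi(\varepsilon,b).
\]
\end{theorem}

\begin{proof}
{\it Step 1: $S$ satisfies \eqref{key}.} Let $p:=T_1x$ and $q:=T_1y$. We may assume $p\ne q$, since otherwise $Sx=Sy$. Put $h(z):=d(z,q)^2-d(z,p)^2$. Property $(P_2)$, for $T_1$ at $x,y$ and for $T_2$ at $p,q$, reads
\[
2d(p,q)^2\le h(x)-h(y),\qquad 2d(Sx,Sy)^2\le h(Sx)-h(Sy).
\]
Since $h$ is $2d(p,q)$-Lipschitz by \eqref{four-point},
\begin{align*}
4d(p,q)d(Sx,Sy)&\le 2d(p,q)^2+2d(Sx,Sy)^2\\
&\le\bigl(h(x)-h(Sy)\bigr)+\bigl(h(Sx)-h(y)\bigr)\\
&\le 2d(p,q)\bigl(d(x,Sy)+d(Sx,y)\bigr).
\end{align*}
Division by $2d(p,q)$ gives \eqref{key}.

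\medskip
{\it Step 2: for all $i,j\in\N$ with $i\le j+1$,}
\begin{equation}\label{pascal}
2^{i+j}d(x_i,x_{j+1})\le b\sum_{l=i}^{j}\binom{i+j}{l}.
\end{equation}
We use induction on $m:=i+j$. If $i=j+1$, both sides vanish. If $i=0$, the claim is $d(x_0,x_{j+1})\le b$, which holds because the nonexpansive mapping $S$ keeps the orbit within distance $b/2$ of $u$. If $1\le i\le j$, then \eqref{key} and the induction hypothesis give
\begin{align*}
2^m d(x_i,x_{j+1})&\le 2^{m-1}d(x_{i-1},x_{j+1})+2^{m-1}d(x_i,x_j)\\
&\le b\sum_{l=i-1}^{j}\binom{m-1}{l}+b\sum_{l=i}^{j-1}\binom{m-1}{l}
=b\sum_{l=i}^{j}\binom{m}{l}.
\end{align*}
For the equality, move the term $l=j$ from the first sum to the second and use Pascal's rule. This proves \eqref{pascal}.

\medskip
Now take $i=j=n$. As $(2l)^2\ge(2l-1)(2l+1)$,
\[
d(x_n,x_{n+1})\le\frac{b}{4^n}\binom{2n}{n}
=b\prod_{l=1}^{n}\frac{2l-1}{2l}
\le b\prod_{l=1}^{n}\sqrt{\frac{2l-1}{2l+1}}
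=\frac{b}{\sqrt{2n+1}}.
\]
Together with the nonexpansivity of $T_1$, this gives \eqref{estimate} and hence the rate $\Theta$. Lastly, $\Theta\le\Phi$ because the integer $\Phi(\varepsilon,b)$ in \eqref{old-rate} is at least $k^2\ge4b^2/\varepsilon^2$.
\end{proof}

We turn to the inexact iteration
\begin{equation}\label{inexact}
d(y_n,T_1x_n)\le\varepsilon_n,\qquad d(x_{n+1},T_2y_n)\le\delta_n\qquad(n\in\N),
\end{equation}
where the numbers $\gamma_n:=\varepsilon_n+\delta_n$ are summable. Write $\tau_m:=\sum_{i\ge m}\gamma_i$. Following \cite{KohLopNic17}, we compare this iteration with the exact one restarted at $x_m$.

\begin{lemma}\label{restart}
Let $X,T_1,T_2,S$ be as in Theorem \ref{main}, and let $(x_n),(y_n)$ satisfy \eqref{inexact}. Then, for all $m,n\in\N$,
\[
d(x_{m+n},S^nx_m)\le\tau_m\quad\text{and}\quad d(y_{m+n},T_1S^nx_m)\le\tau_m.
\]
\end{lemma}

\begin{proof}
Nonexpansivity of $T_2$ gives $d(x_{i+1},Sx_i)\le\delta_i+d(y_i,T_1x_i)\le\gamma_i$. Since $S$ is nonexpansive, induction on $n$ yields $d(x_{m+n},S^nx_m)\le\sum_{i=m}^{m+n-1}\gamma_i$. Since $T_1$ is nonexpansive, $d(y_{m+n},T_1S^nx_m)$ exceeds this sum by at most $\varepsilon_{m+n}\le\gamma_{m+n}$.
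\end{proof}

\begin{theorem}\label{errors}
In the setting of Lemma \ref{restart}, let $u\in\Fix(S)$, $b>0$ and $B\ge0$ satisfy $d(x_0,u)\le b$ and $\tau_0\le B$. Let $\alpha:(0,\infty)\to\N$ be a Cauchy modulus for $\sum\gamma_n$, that is, $\tau_{\alpha(\varepsilon)}\le\varepsilon$ for all $\varepsilon>0$. Then
\[
\forall\varepsilon>0\ \forall n\ge\Theta'(\varepsilon,b,B,\alpha)\ \bigl(\max\{d(x_n,x_{n+1}),d(y_n,y_{n+1})\}\le\varepsilon\bigr),
\]
where
\[
\Theta'(\varepsilon,b,B,\alpha):=\alpha(\varepsilon/3)+\Theta\bigl(\varepsilon/3,2(b+B)\bigr).
\]
\end{theorem}

\begin{proof}
Put $m:=\alpha(\varepsilon/3)$. By Lemma \ref{restart},
\[
d(x_m,u)\le d(x_m,S^mx_0)+d(S^mx_0,u)\le B+b.
\]
Apply Theorem \ref{main} to the exact iteration starting at $x_m$. With Lemma \ref{restart} and the triangle inequality, it gives
\[
\max\{d(x_{m+r},x_{m+r+1}),d(y_{m+r},y_{m+r+1})\}\le\tau_m+\frac{\varepsilon}{3}+\tau_m\le\varepsilon
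\]
for every $r\ge\Theta(\varepsilon/3,2(b+B))$.
\end{proof}

\begin{remark}
Because $\Theta\le\Phi$, Theorem \ref{main} contains \cite[Theorem 3.1]{KohLopNic17}. Likewise, Theorem \ref{errors}, applied with $\varepsilon$ for $(x_n)$ and with $\varepsilon/2$ for $(y_n)$, contains \cite[Theorem 3.3]{KohLopNic17}. It therefore also supplies the rates of asymptotic regularity on which the metastability results in \cite[Section 4]{KohLopNic17} are based.
\end{remark}

\begin{remark}
The standard example of an averaged rotation shows that no bound depending only on $b$ and $n$ has a better order than \eqref{estimate}. On $X=\mathbb{C}$, let $T_2$ be the identity and let $T_1z:=(\cos\theta)e^{\mathrm{i}\theta}z$, where $0<\theta<\pi/2$. Both mappings satisfy $(P_2)$ with equality. Take $x_0=1$, $u=0$ and $b=2$. Given $n\ge1$, choose $\theta$ with $\sin^2\theta=1/(n+1)$. Then
\[
|x_n-x_{n+1}|=\cos^n\theta\,\sin\theta
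=\frac{(1+1/n)^{-n/2}}{\sqrt{n+1}}\ge\frac{1}{\sqrt{e(n+1)}}.
\]
\end{remark}

\end{document}
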